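\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Tight Worst-Case Bounds for Local Voltage Unbalance Attenuation by Inverters in Resistive-Inductive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much voltage unbalance attenuation is lost when inverters act without communication and without a grid model. We consider the negative-sequence steady state of a resistive-inductive network with arbitrary topology, exogenous unbalance sources, and $N$ equally rated inverters. Each inverter follows a steady-state characteristic that depends only on its own terminal voltage. The largest terminal voltage is compared with that of a fully informed dispatcher whose current limits are smaller by a fixed factor $K>1$. If the impedance angles span an interval of width $\Delta$, the best worst-case ratio is $\Theta(N^{\tan^2(\Delta/4)})$. A saturated integrator attains this order, and knowledge of the network does not improve it. For a uniform R/X ratio, the best ratio tends to $1+K/\sqrt{K^2-1}$. We also find the exact exponent for inverters that cannot absorb active power. For a uniform R/X ratio, their loss is bounded in $N$ if and only if $K>|Z|/X$. When the local inverters and the dispatcher have the same ratings and the same voltage limit, the fraction of the dispatcher's tolerable disturbance that local control can guarantee is $\Theta(N^{-\sin^2(\Delta/4)})$.
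\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{oltage} unbalance (VU) heats machines and disturbs converters, and power quality standards limit it at each point of connection. Inverter-based resources (IBRs) can reduce it by injecting negative-sequence current. A network may host hundreds of them, and after a fault they have little time to exchange measurements or to identify the grid.

The case of one inverter is well understood. Under a current limit alone, the best policy is to imitate an impedance with the same angle as the grid \cite{LK2007,NF2016,CA2018}, and the same holds for grid-forming inverters \cite{ZH2024}. Guo, Pal, and Jabr \cite{YG2022} added the active power and feasibility constraints and found that the optimum has three stages. In O1, the rating suffices to hold the negative-sequence voltage at zero, which takes no active power. In O2, the full current is injected at the grid angle, and power is absorbed. In O3, the absorption limit turns the current toward the reactive axis. They left open the operation without a grid model and the coordination of several IBRs in a network. They later gave a model-free method for the positive-sequence problem of one inverter \cite{YG2022b}.

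Less is known for networks. Cooperative schemes such as \cite{CPT2009,BAM2021} share the compensation effort among inverters. Streitmatter, Joswig-Jones, and Zhang \cite{SL2026} prove that current-limited converters that optimize their own outputs have a Nash equilibrium. In linearized Volt/VAR control, local rules minimize a surrogate cost weighted by the network \cite{FM2013,ZH2016}, and they can miss voltage limits that communication would meet \cite{CG2016}. We know of no earlier bound that compares the \emph{worst terminal} under local VU control with the network optimum.

Two questions arise. First, how close can local control come to the optimum, uniformly over networks and disturbances? The main obstacle is that unequal R/X ratios destroy the maximum principle, so an inverter that cancels its own unbalance can raise that of another. Second, how much depends on the ability to absorb active power, which separates O2 from O3 and in practice calls for storage?

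The contributions of this paper answer both questions for the steady state of resistive-inductive networks with exogenous sources. Unbalance is measured at the inverter terminals, and $\Delta$ denotes the spread of the impedance angles.
\begin{enumerate}
\item We give a guarantee that holds for every topology. With a fixed current headroom $K>1$, a model-free relay rule on $N$ equally rated inverters is within a factor $O(N^{\tan^2(\Delta/4)})$ of the optimum. For $1\le X/R\le3$, the exponent is $0.014$.
\item We prove that no local steady-state characteristic has a better order, even if it is designed for the given network. Radial networks already force more than $96\%$ of the exponent. For a uniform R/X ratio, we find the exact limiting constant of model-free rules.
\item We find the exact exponent for model-free rules that cannot absorb power, and with it the headroom above which storage no longer affects the order. We also find the exact order of the loss in tolerable disturbance when there is no headroom.
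\end{enumerate}

Several tools are borrowed. Comparison with a benchmark that has fewer resources is standard in the analysis of algorithms and routing games \cite{RT2002}. The inequality in Lemma 1 comes from the $L^p$ theory of diffusion operators \cite{LP1995}; see also \cite{CM2021}. Our worst-case networks are inspired by passive RC circuits with gain above one \cite{EH1951}, by polyphase filters \cite{GM1973}, and by singular solutions of elliptic equations with complex coefficients \cite{FJ2008}.

Section II states the problem. Section III presents the optimality analysis, and Section IV gives a controller that realizes the relay rule. Section V evaluates the bounds and is followed by the conclusion. The proofs are in the Appendix.

\section{Problem Statement}
\subsection{System Model}
All voltages and currents are fundamental-frequency negative-sequence phasors. A \emph{network} is a finite graph whose nodes are the buses and the ground, and in which every bus has a path to ground. Branches to ground represent loads and the impedances of grid infeeds. Branch $e$ has admittance $y_e=|y_e|e^{-j\phi_e}\ne0$, where
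\begin{align}
0<\phi_1\le\phi_e\le\phi_2\le90^\circ .
\end{align}
We write
\begin{align}
\Delta=\phi_2-\phi_1,\quad \phi_c=\frac{\phi_1+\phi_2}{2},\quad \tau=\tan^2\frac{\Delta}{4}.
\end{align}
A network is \emph{radial} if its buses form a tree.

There are $N$ inverters, and a bus may host any number of them. Kirchhoff's laws read
\begin{align}\label{net}
YV=J+MI,
\end{align}
where $Y$ is the admittance matrix, $I\in\mathbb C^N$ collects the inverter currents, and $M$ assigns inverters to buses. The arbitrary vector $J$ is the Norton equivalent of all unbalance sources. Since $x^*Yx=\sum_{e=\{i,l\}}y_e|x_i-x_l|^2\neq0$ for $x\ne0$, the matrix $Y$ is invertible.

Inverter $k$ has a rating $\overline I_k>0$. For a vector $V$ on the buses, $V_k$ denotes its value at the bus of inverter $k$, and
\begin{align*}
\|V\|_q^q=\sum_{k=1}^N\overline I_k|V_k|^q,\qquad \|V\|_\infty=\max_{1\le k\le N}|V_k|.
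\end{align*}

\subsection{Optimal Voltage Unbalance Attenuation Model}
The benchmark is a dispatcher that knows $Y$ and $J$. It chooses currents $U$ and voltages $W$ to solve
\begin{subequations}
\begin{align}
{\bf P0}:\quad \min\quad&\|W\|_\infty\\
{\rm s.t.}\quad&YW=J+MU\\
&|U_k|\le\overline I_k,\quad k=1,\dots,N.
\end{align}
\end{subequations}
Its optimal value is $V^\star(J)$. Active power limits can only raise this value, so all our upper bounds also hold against a dispatcher that is subject to them.

\subsection{Local Rules}
A \emph{local rule} with headroom $K\ge1$ assigns to inverter $k$ a set $F_k(v)$ of steady-state currents, of magnitude at most $K\overline I_k$, for each terminal voltage $v\in\mathbb C$. We require two properties.
\begin{itemize}
\item {\bf R1:} The inverter can stay idle on a balanced grid, i.e., $0\in F_k(0)$.
\item {\bf R2:} It has a steady state on every Th\'evenin source. That is, $v=V_g+ZI$ has a solution with $I\in F_k(v)$ whenever $V_g\in\mathbb C$ and either $Z=0$ or $\arg Z\in[\phi_1,\phi_2]$.
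\end{itemize}
No continuity or symmetry is assumed. An \emph{operating point} is a solution of (\ref{net}) with $I_k\in F_k(V_k)$ for all $k$. A rule is \emph{model-free} if it is chosen before the network and the placement of the inverters. It is \emph{non-absorbing} if $\frac32\re(v\overline{I})\ge0$ for all $I\in F_k(v)$.

The main example is the \emph{relay rule} ${\cal R}(\psi)$, $0<\psi\le90^\circ$:
\begin{align}\label{relay}
\begin{cases}
I_k=-K\overline I_ke^{-j\psi}\,V_k/|V_k|, &V_k\ne0,\\
|I_k|\le K\overline I_k,&V_k=0.
\end{cases}
\end{align}
The second line corresponds to O1 of \cite{YG2022}, and the first to O2 or O3 with a preset angle. By Theorem 5, this rule has an operating point on every network, and its voltages are unique. The rule ${\cal R}(90^\circ)$ exchanges no active power.

To compare rules, let all $\overline I_k=1$ and take the permitted unbalance as the unit of voltage. Define
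\begin{align}\label{price}
\rho_N(K)=\inf_{F}\ \sup\ \|V\|_\infty .
\end{align}
The infimum is over model-free rules, which may depend on $N$, $K$, $\phi_1$, and $\phi_2$. The supremum is over all networks, placements, sources with $V^\star(J)\le1$, and operating points. Restricting the infimum to non-absorbing rules defines $\rho_N^0(K)$.

The following assumptions delimit the results.
\begin{itemize}
\item As in \cite{YG2022}, the unbalance sources do not depend on the inverter currents, and the ratings are those available to the negative sequence. Capacitive branches are excluded.
\item The objective covers the inverter terminals. Corollary 1 gives a weaker estimate for the other buses.
\item The lower bounds concern steady-state characteristics and count all their operating points. They do not cover controllers that select among those points by memory or by signaling through the grid.
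\end{itemize}

\section{Optimality Analysis}
For $K>1$, put
\begin{align}
\beta=\arcsin(1/K).
\end{align}
Asymptotic statements refer to $N\to\infty$ with $\phi_1,\phi_2$ fixed and, in Theorems 2 and 3, with $K$ fixed.

\subsection{A Guarantee on Every Network}
\emph{Theorem 1:} Let $K>1$. Choose $\phi_0$, $0\le\delta<90^\circ$, $\alpha\ge0$, and $\eta>0$ such that $|\phi_e-\phi_0|\le\delta$ for all branches and
\begin{align}\label{angles}
\alpha+\eta+\beta<90^\circ .
\end{align}
Put $m=K\cos(\alpha+\eta)-1>0$ and $B=(K+1+m)/m$. Let $(V,I)$ solve (\ref{net}), where each inverter obeys (\ref{relay}) with an angle $\psi_k$ such that $|\psi_k-\phi_0|\le\alpha$. Then, for every feasible point $(W,U)$ of P0 and every finite $q$ with $1\le q\le\cot^2(\delta/2)$,
\begin{align}\label{lq}
\|V-W\|_q\le\frac{B^{1/q}}{\sin\eta}\,\|W\|_q .
\end{align}
Moreover, with $\Lambda_k=\sum_l\overline I_l/\overline I_k$,
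\begin{align}\label{linf}
|V_k|\le\left(1+\frac{(B\Lambda_k)^{\tan^2(\delta/2)}}{\sin\eta}\right)V^\star(J).
\end{align}

The constants involve neither the topology nor the impedance magnitudes. By (\ref{lq}), one operating point is within a constant factor of the optimum for a whole range of norms. The angles $\psi_k$ may depend on the operating point. Hence, subject to (\ref{angles}), the theorem also covers every equilibrium in which each inverter applies O1--O3 to its own Th\'evenin equivalent.

\emph{Corollary 1:} In Theorem 1, let $\delta<\delta'<90^\circ$ and $q=\cot^2(\delta'/2)$. Let $i$ be any bus, with or without an inverter, and let $\zeta_i$ be the sum of $1/|y_e|$ along a path from $i$ to ground. Then
\begin{align*}
|V_i-W_i|^{q+1}\le\frac{(K+1+m)\,\zeta_i\,\|W\|_q^q}{\sin\delta'\,\sin(\delta'-\delta)\,\sin^q\eta}.
\end{align*}

\subsection{Inverters That Can Absorb Active Power}
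The exponent in (\ref{linf}) is shared by all local rules.

\emph{Theorem 2:} Let $K>1$.
\begin{enumerate}
\item If $\Delta>0$, then
\begin{align}
\rho_N(K)=\Theta\big(N^{\tau}\big),
\end{align}
and ${\cal R}(\phi_c)$ attains this order. The lower bound holds even if the rule is chosen after the network and the placement.
\item If $\Delta>0$ and only radial networks are allowed, a lower bound $\Omega(N^{\tau_r})$ holds in the same sense, where
\begin{align}
\tau_r=\log_2\frac{3+\tau}{3-\tau}>0.96\,\tau .
\end{align}
\item If $\Delta=0$, then
\begin{align}\label{const}
\lim_{N\to\infty}\rho_N(K)=1+\frac{K}{\sqrt{K^2-1}},
\end{align}
and ${\cal R}(\phi_c)$ guarantees this value for every $N$.
\end{enumerate}

The proof has two further consequences for $\Delta>0$. First, the range of norms in Theorem 1 is sharp. With $\delta=\Delta/2$ and $q>1/\tau$, the ratio $\|V\|_q/\|W\|_q$ can be of order $N^{\tau-1/q}$. Second, local mitigation can do harm. On some networks, switching on the relay rule multiplies the worst terminal voltage by a factor of order $N^\tau$.

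\subsection{Inverters That Cannot Absorb Active Power}
\emph{Theorem 3:} Let $K>1$ and
\begin{align}
\delta_0=\max\{\Delta/2,\ \beta-\phi_1\}.
\end{align}
\begin{enumerate}
\item We have
\begin{align}
\rho^0_N(K)=N^{\tan^2(\delta_0/2)+o(1)}.
\end{align}
If $K\sin\phi_c>1$, then $\rho_N^0(K)=\Theta(N^\tau)$.
\item If $\phi_1=\phi_2=\phi$, then
\begin{align}
\lim_{N\to\infty}\rho^0_N(K)=
\begin{cases}
1+\dfrac{1}{\sin(\phi-\beta)},&K\sin\phi>1,\\[2mm]
\infty,&K\sin\phi\le1.
\end{cases}
\end{align}
\end{enumerate}
All the upper bounds are attained by ${\cal R}(90^\circ)$.

The boundary is therefore $K=1/\sin\phi_c$, which equals $|Z|/X$ for a uniform R/X ratio. Above it, storage improves at most the constant. Below it, the lack of storage strictly increases the exponent. The extra loss appears on a single unbranched feeder with a uniform R/X ratio, and it persists when the dispatcher is also forbidden to absorb power.

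\subsection{Equal Current Ratings}
Headroom can be removed by comparing tolerable disturbances. Call $\lambda\in(0,1]$ \emph{achievable} if some model-free rule with $K=1$ has the following property on every network with $N$ unit-rated inverters: whenever $V^\star(J)\le1$, the source $\lambda J$ admits an operating point, and all its operating points satisfy $\|V\|_\infty\le1$. Let $\lambda_N$ be the supremum of the achievable values. The rule and the dispatcher now have the same ratings and the same voltage limit.

\emph{Theorem 4:} If $\Delta>0$, then
\begin{align}
\lambda_N=\Theta\big(N^{-\sin^2(\Delta/4)}\big),
\end{align}
and a purely reactive relay rule with a deadband attains this order. If $\Delta=0$, then $\lambda_N\ge\lambda^\star$ and $\lambda_N\to\lambda^\star$, where $\lambda^\star\approx0.469$ solves $\lambda+\lambda/\sqrt{1-\lambda^2}=1$.

\subsection{Geometric Interpretation}
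The difference $D=V-W$ does not depend directly on the sources, since $YD=M(I-U)$. Where $|D_k|$ is much larger than $|W_k|$, the phasors $V_k$ and $D_k$ are nearly parallel. The relay then pushes $D_k$ toward zero harder than the dispatcher can. So a large $D$ must be driven by inverters at which $D$ is small, with the network acting as a step-up transformer.

When the impedance angles differ, a resistive-inductive network can act in this way, but poorly. A voltage gain $A$ takes about $A^{1/\tau}$ units of input current per unit of output current, and $N$ inverters can supply only order $N$ units. The most efficient voltage profiles are logarithmic spirals. In Theorem 2, they are sustained by two types of lines. In Theorem 3, they are sustained by the misaligned currents of the inverters themselves.

\section{Implementation}
Rule (\ref{relay}) contains the angle of $V_k$, which is undefined under full mitigation, a difficulty noted in \cite{YG2022}. A projected integrator avoids it. Let ${\cal N}_k(I_k)$ be the normal cone at $I_k$ of the disk of radius $K\overline I_k$, and consider
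\begin{align}\label{dyn}
\frac{dI_k}{dt}\in-\kappa_ke^{-j\psi}V_k-{\cal N}_k(I_k),\qquad\kappa_k>0.
\end{align}
The inverter integrates its rotated terminal voltage and discards the outward component at the current limit. The law is unchanged by a constant rotation of the local frame, so any frame synchronous with the grid can be used. It needs no grid estimate and no mode selection. The next result is a standard monotonicity argument, included for completeness.

\emph{Theorem 5:} Let all inverters use the same $\psi\in(0,90^\circ]$. For every network and every $J$, the rule ${\cal R}(\psi)$ has an operating point, and its voltage vector is unique. With the algebraic network (\ref{net}), the voltages under (\ref{dyn}) converge to this vector for all positive gains and all initial currents within the limits.

Line, filter, and dc-link transients are outside this statement. In particular, the zero active power of ${\cal R}(90^\circ)$ is a steady-state property.

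\section{Numerical Illustration}
The numbers in this section are evaluations of the formulas above. No simulation is involved. Table \ref{tab} shows that the unavoidable growth is slow.

\begin{table}[h]
\centering
\caption{Exponent of Theorem 2}\label{tab}
\begin{tabular}{lccc}
\hline\hline
Range of X/R&$\Delta$&$\tau$&$1000^{\tau}$\\
\hline
$[1,3]$&$26.6^\circ$&0.0136&1.10\\
$[1,\infty]$&$45^\circ$&0.0396&1.31\\
Unrestricted (limit)&$90^\circ$&0.1716&3.27\\
\hline\hline
\end{tabular}
\end{table}

Consider any network whose branches all have $1\le X/R\le3$, with at most $1000$ equally rated inverters.

{\bf Case A.} For ${\cal R}(\phi_c)$ with $K=1.5$ and $\eta=45^\circ$, (\ref{linf}) gives $\|V\|_\infty\le2.64\,V^\star$. By (\ref{const}), no model-free rule with this headroom guarantees $2.34$ for all $N$, even if the R/X ratio is uniform.

{\bf Case B.} With $K=2.35$ and $\eta=61^\circ$, the factor is below $2.32<K$. After scaling by $1/K$, the rule meets the dispatcher's limit with the dispatcher's ratings under $42\%$ of the disturbance.

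{\bf Case C.} For ${\cal R}(90^\circ)$ with $K=3$, $\phi_0=\phi_c$, and $\eta=37^\circ$, the factor is below $2.93<K$. Reactive current alone thus tolerates one third of the disturbance that a dispatcher with unlimited storage tolerates.

\section{Conclusion}
This paper has compared local VU attenuation with the network optimum, in steady state and at the terminals of equally rated inverters in resistive-inductive networks. Three facts were established.
\begin{enumerate}
\item With fixed headroom, the worst-case loss has order $N^{\tan^2(\Delta/4)}$. A saturated integrator attains it, and a grid model does not improve the order.
\item For model-free rules, storage changes the exponent exactly when $K\sin\phi_c<1$.
\item Without headroom, the guaranteed fraction of the tolerable disturbance has order $N^{-\sin^2(\Delta/4)}$.
\end{enumerate}
The exponent for radial networks is determined here only to within $4\%$. Capacitive branches, coupling between the sequences at a fault, and electromagnetic transients remain open.

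\appendices
\section{Proofs of Theorem 1 and Corollary 1}
The following inequality is due to \cite{LP1995}. We include a short proof.

\emph{Lemma 1:} Let $0\le\delta<90^\circ$, let $q$ be finite with $1\le q\le\cot^2(\delta/2)$, and let $\Phi(a)=a|a|^{q-1}$. For $a,b\in\mathbb C$, the number $S=(a-b)\overline{(\Phi(a)-\Phi(b))}$ is zero or satisfies $|\arg S|\le90^\circ-\delta$.

\emph{Proof:} Let $w=b+t(a-b)$, $0\le t\le1$. For $w\ne0$, write $a-b=(x+jy)w/|w|$ with $x,y$ real. Then $d\Phi(w)/dt=|w|^{q-1}(qx+jy)w/|w|$, and so
\begin{align*}
S=\int_0^1|w|^{q-1}\big(qx^2+y^2+j(q-1)xy\big)\,dt.
\end{align*}
Since $2\sqrt q\,|xy|\le qx^2+y^2$, we get $|\im S|\le\frac{q-1}{2\sqrt q}\re S$. This factor increases with $q$ and equals $\cot\delta$ at $q=\cot^2(\delta/2)$. \qed

\emph{Proof of Theorem 1:} Let $D=V-W$, with $D=0$ at the ground. Multiply $YD=M(I-U)$ at each bus by $e^{j\phi_0}\overline{\Phi(D)}$, sum, and take real parts. This gives
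\begin{align}
\notag{\cal E}&:=\sum_{e=\{i,l\}}\re\Big[e^{j\phi_0}y_e(D_i-D_l)\overline{(\Phi(D_i)-\Phi(D_l))}\Big]\\
&=\sum_{k:D_k\ne0}|D_k|^q\re\Big[e^{j\phi_0}(I_k-U_k)\frac{\overline{D_k}}{|D_k|}\Big].\label{test}
\end{align}
Since $|\arg(e^{j\phi_0}y_e)|\le\delta$, Lemma 1 shows that every term of the first sum is nonnegative.

Call inverter $k$ \emph{far} if $|W_k|<|D_k|\sin\eta$, and \emph{near} otherwise. At a far inverter, $V_k=D_k+W_k\ne0$ and $|\arg(V_k/D_k)|<\eta$. By (\ref{relay}), its term in (\ref{test}) is at most
\begin{align*}
\big(1-K\cos(\alpha+\eta)\big)\overline I_k|D_k|^q=-m\overline I_k|D_k|^q.
\end{align*}
The term of a near inverter is at most $(K+1)\overline I_k|D_k|^q$. Hence
\begin{align}
\notag{\cal E}+m\|D\|_q^q&\le(K+1+m)\sum_{k\ {\rm near}}\overline I_k|D_k|^q\\
&\le(K+1+m)\frac{\|W\|_q^q}{\sin^q\eta},\label{master}
\end{align}
which proves (\ref{lq}).

For an optimal $W$, (\ref{lq}) yields $|D_k|\le(B\Lambda_k)^{1/q}V^\star/\sin\eta$. Take $q=\cot^2(\delta/2)$ if $\delta>0$, and let $q\to\infty$ if $\delta=0$. Adding $|W_k|\le V^\star$ gives (\ref{linf}). \qed

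\emph{Proof of Corollary 1:} Lemma 1 with $\delta'$ gives, for $|\theta|\le\delta$,
\begin{align*}
\re(e^{j\theta}S)\ge\frac{\sin(\delta'-\delta)}{\sin\delta'}\re S.
\end{align*}
Put $p=(q+1)/2$. Expanding $S$ and applying the Cauchy--Schwarz inequality to $\int_{|b|}^{|a|}t^{p-1}dt$, we obtain
\begin{align*}
\re S\ge(|a|-|b|)(|a|^q-|b|^q)\ge\frac{q}{p^2}\big(|a|^p-|b|^p\big)^2.
\end{align*}
Here $q/p^2=\sin^2\delta'$. Keep only the branches of the path in ${\cal E}$ and apply the Cauchy--Schwarz inequality again. This gives ${\cal E}\ge\sin\delta'\sin(\delta'-\delta)|D_i|^{q+1}/\zeta_i$. Now use (\ref{master}). \qed

\section{Proof of Theorem 2}
The upper bounds follow from Theorem 1 with $\phi_0=\phi_c$, $\delta=\Delta/2$, $\alpha=0$, and $\Lambda_k=N$. For $\Delta=0$, let $\eta\uparrow90^\circ-\beta$ and note that $1/\cos\beta=K/\sqrt{K^2-1}$. The lower bounds follow from Claims 1 and 2.

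In the remainder of Appendices B--D, all $\overline I_k=1$. Every lower bound uses the following observation.

\emph{Lemma 2:} Suppose that $YD=M(I-U)$, where $|U_k|\le1$, $I_k\in F_k(v_k)$, and $|v_k-D_k|\le1$. Suppose also that inverters on the same bus have the same $v_k$. Then some source with $V^\star(J)\le1$ has an operating point with $V_k=v_k$ for all $k$.

\emph{Proof:} Let $V$ equal $v_k$ at the inverter buses and $D$ elsewhere. Put $J=YV-MI$. Then $(V-D,U)$ is feasible for P0 and has cost at most $1$. \qed

In each construction, we multiply all currents and admittances by $e^{j\phi}$ for a stated angle $\phi$, and mark them with a hat. A branch of impedance angle $\phi$ then has $\hat y>0$. The net injection of inverter $k$ is $g_k=\hat I_k-\hat U_k$. The inverter that is to see a large voltage is called the \emph{target}.

Given $0<\delta<90^\circ$ and $0<s<1$, put $t=\tan(\delta/2)$ and
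\begin{align*}
\sigma_1=\frac\delta2-\arctan(st),\qquad\sigma_2=\frac\delta2+\arctan(st).
\end{align*}
Then $0<\sigma_1<\sigma_2<\delta=\sigma_1+\sigma_2$, and
\begin{align}\label{rmu}
r:=\frac{\cos\sigma_1}{\cos\sigma_2}=\frac{1+t^2s}{1-t^2s},\quad
\mu:=\frac{\sin\sigma_2}{\sin\sigma_1}=\frac{1+s}{1-s}.
\end{align}
Each stage of the constructions in Claims 1 and 3 gains a factor $r$ in voltage at the cost of a factor $\mu>r$ in current.

\emph{Claim 1:} Let $\Delta>0$. There are $c,C>0$, depending only on $\Delta$, with the following property. For all $K\ge1$ and $N\ge CK$, there is a network with $N$ inverters on which every local rule has an operating point with $V^\star(J)\le1$ and $\|V\|_\infty\ge c(N/K)^\tau$. The same holds for a radial network with $\tau_r$ in place of $\tau$.

\emph{Proof:} Take $\phi=\phi_c$ and $\delta=\Delta/2$, so that $t^2=\tau$. Put $\theta=\sigma_2-\sigma_1$.

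{\bf Network.} The buses lie in layers $0,\dots,L$. Layer $0$ is a single root, and layer $L$ consists of the leaves. We prescribe a voltage profile $D^0$, equal to $A=r^L$ at the root. A bus of voltage $x$ that is not a leaf has two children in the next layer, of voltages $xe^{\pm j\theta}/r$. The leaves thus have $|D^0|=1$. In the radial version, all children are distinct, and there are $2^L$ leaves. In the meshed version, buses reached by the same numbers of $+$ and $-$ steps are identified, and there are $L+1$ leaves.

The branch to the $\pm$ child has $\arg\hat y=\mp\delta$, which corresponds to the impedance angle $\phi_2$ or $\phi_1$. A direct computation gives
\begin{align*}
\frac{e^{\pm j\theta}}{r}-1=\frac{\sin\theta}{\cos\sigma_1}\,e^{\pm j(90^\circ+\sigma_2)}.
\end{align*}
So the current from the $\pm$ child to its parent has angle $\pm(90^\circ-\sigma_1)$ relative to the parent's voltage, and angle $\pm(90^\circ-\sigma_2)$ relative to the child's voltage.

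Connect the root to ground through $\hat y=2K/A$. Then choose the other admittance magnitudes layer by layer, starting at the root. The current that leaves a bus toward its parents or the ground is nonzero and lies within $90^\circ-\sigma_2$ of the bus voltage. It is therefore a combination, with positive coefficients, of the two directions $\pm(90^\circ-\sigma_1)$. Choose the two child admittances to deliver these components. Kirchhoff's current law then holds at every bus other than the leaves.

Project this law on the direction of the bus voltage. It shows that the sum of the current magnitudes is $2K/\sin\sigma_1$ in the first layer of branches, and is multiplied by $\mu$ in each further layer. Let ${\cal L}$ be the last layer of branches, and let $i_e^0$ be their currents. The voltage drop on each of them is at least $r-1$, so
\begin{align}\label{last}
\sum_{e\in\cal L}|i^0_e|=\frac{2K\mu^L}{\sin\sigma_2},\qquad
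\sum_{e\in\cal L}|y_e|\le\frac{2K\mu^L}{(r-1)\sin\sigma_2}.
\end{align}

{\bf Effect of the Target.} Place the target at the root. Let $D^1$ and $i_e^1$ be the voltages and currents caused by a unit current injected at the root with the leaves grounded. Let $Z$ be the resulting root voltage. The complex power balance gives
\begin{align*}
Z=\sum_e\frac{|i_e^1|^2}{y_e},\qquad \frac1Z=\sum_{e=\{i,l\}}y_e\frac{|D_i^1-D_l^1|^2}{|Z|^2}.
\end{align*}
Hence $\arg Z\in[\phi_1,\phi_2]$. After rotation by $\phi_c$, all terms have nonnegative real parts. The ground branch in the second sum gives $|Z|\le A/(2K)$, and the first sum gives $\cos\delta\sum_e|i_e^1|^2/|y_e|\le|Z|$. By the Cauchy--Schwarz inequality and (\ref{last}),
\begin{align}\label{pert}
\sum_{e\in\cal L}|i_e^1|\le\mu^L\left(\frac{(r/\mu)^L}{(r-1)\sin\sigma_2\cos\delta}\right)^{1/2}.
\end{align}

We use $s=1/3$ in the radial version, and $s=L^{-1/3}$ with $L\ge8$ in the meshed one. By (\ref{rmu}), $\ln\mu=2\artanh s$ and $\ln r=2\artanh(\tau s)$. Thus $r-1\ge2\tau s$ and $r/\mu\le e^{-2(1-\tau)s}$. Also $\sigma_2>\delta/2$. In both versions, the square root in (\ref{pert}) is therefore bounded by a constant that depends only on $\Delta$.

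{\bf Placement and Source.} At each leaf, place $\lceil\sum_e(|i_e^0|+K|i_e^1|)\rceil$ inverters, where the sum is over the branches at that leaf. The number of leaves is $O(\mu^L)$ in both versions. So at most $C_1K\mu^L$ inverters are used, with $C_1=C_1(\Delta)$. Any further inverters are added to a leaf. Nothing so far depends on the rule.

Now let a rule be given. By R2, the target has a steady state $(v,I)$ with $v=A+ZI$. Since $|I|\le K$, we have $|v|\ge A/2$. Put $D=D^0+ID^1$, which equals $v$ at the root, and give the target $U=0$. Give the leaf inverters $v_k=I_k=0$, as R1 allows. They are numerous enough for currents $-U_k$ with $|U_k|\le1$ to supply $YD$ at the leaves. Lemma 2 yields an operating point with $V^\star(J)\le1$ and $\|V\|_\infty\ge r^L/2$.

{\bf Count.} In the radial version, $\mu=2$ and $r=2^{\tau_r}$. Take the largest $L$ with $C_1K2^L\le N$. Note also that $\tau_r\ge2\tau/(3\ln2)>0.96\tau$.

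In the meshed version, $x\le\artanh x\le x+x^3$ on $[0,1/2]$ gives
\begin{align*}
\mu^L\le e^2\exp(2L^{2/3}),\qquad r^L\ge\exp(2\tau L^{2/3}).
\end{align*}
Take the largest $L$ with $C_1Ke^2\exp(2L^{2/3})\le N$. Since $(L+1)^{2/3}\le L^{2/3}+1$, we get $r^L\ge\big(N/(C_1e^4K)\big)^\tau$. \qed

In this example $\|W\|_q\le N^{1/q}$, which gives the first remark after Theorem 2. Under the relay rule, the leaf inverters can themselves supply $YD$ at $v_k=0$. One may then take $U=0$, so that $W$ is the uncontrolled voltage. This gives the second remark.

\emph{Claim 2:} Let $\Delta=0$ and $90^\circ-\beta<\eta<90^\circ$. Then $\liminf_N\rho_N(K)\ge1+1/\sin\eta$.

\emph{Proof:} Take $\phi=\phi_c$. Choose $\epsilon>0$ so small that $\gamma:=\arccos((1-\epsilon)/K)<\eta$. Choose positive integers $n$ and $p$ with
\begin{align}\label{np}
\omega:=\frac\eta n<180^\circ-2\gamma,\quad 2(p-1)\eta-180^\circ-2\gamma>2p\gamma.
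\end{align}
Put $w=(1-\epsilon)\cot\eta$, $d_i=e^{ji\omega}$, and $Q=2(p-1)n$. Fix a model-free rule. By R2 with $Z=0$, we can pick $f_{k,i}\in e^{j\phi}F_k(wd_i)$ for all $k$ and all integers $i$. Let $H_{k,l}$ be the convex hull of $\{f_{k,i}:|i-l|\le n\}$.

{\bf A Weak Direction.} We show that every $k$ has an index $l\in\{0,\dots,Q\}$ such that $H_{k,l}$ is at distance less than $1-\epsilon$ from the ray $\{xd_l:x\ge0\}$.

Suppose not. For each $l$, separation of the two convex sets gives an angle $\nu_l\in[l\omega+90^\circ,l\omega+270^\circ]$ with $\re(fe^{-j\nu_l})\ge1-\epsilon$ on $H_{k,l}$. Since $|f_{k,i}|\le K$, each $f_{k,i}$ with $|i-l|\le n$ has an argument $\chi_i$ within $\gamma$ of $\nu_l$. The values of $\chi_i$ obtained from $l$ and from $l+1$ differ by at most $180^\circ+\omega+2\gamma<360^\circ$. So they are equal, and $\chi_i$ does not depend on $l$.

Summing $\chi_{l+n}-\chi_{l-n}\le2\gamma$ over $l=0,2n,\dots,Q$ gives $\chi_{Q+n}-\chi_{-n}\le2p\gamma$. On the other hand, $\chi_{Q+n}\ge2(p-1)\eta+90^\circ-\gamma$ and $\chi_{-n}\le270^\circ+\gamma$. This contradicts (\ref{np}).

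{\bf Selection of Voltages.} Set one inverter aside as the target. A group of $N_1\ge(N-1)/(Q+1)$ other inverters share the same index $l$. Put $d=d_l$. For each of them, choose $i(k)$ with $|i(k)-l|\le n$ independently at random, so that the mean of $f_{k,i(k)}$ is within $1-\epsilon$ of the ray. The variance of their sum is at most $K^2N_1$. Hence, for some outcome and some $x\ge0$,
\begin{align*}
\Big|\sum_kf_{k,i(k)}-xd\Big|\le(1-\epsilon)N_1+K\sqrt{N_1}.
\end{align*}
Give these inverters $v_k=wd_{i(k)}$ and $\hat I_k=f_{k,i(k)}$. Give the target the voltage $v=(1-\epsilon)(1+1/\sin\eta)d$, any current that its rule allows there, and $U=0$. For large $N$, we have $\epsilon N_1\ge K\sqrt{N_1}+K+1$. We can then choose $|U_k|\le1$ in the group so that the net injections, including that of the target, sum to $(x+1)d$.

{\bf Network.} Take a hub with $D=wd/\cos\eta$, and ground it through $\hat y=(x+1)\cos\eta/w$. Each chosen $v_k$, including that of the target, is within $w\tan\eta=1-\epsilon$ of the hub value. Put each of these inverters on its own bus, joined to the hub by $\hat y=(K+1)/\epsilon$. Its injection $g_k$ makes $D_k$ differ from the hub value by at most $\epsilon$. Put the unused inverters on a separate grounded bus with $v_k=I_k=U_k=D_k=0$. Lemma 2 applies, and the required size of $N$ does not depend on the rule. Finally, let $\epsilon\to0$. \qed

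Letting $\eta\downarrow90^\circ-\beta$ completes the proof of Theorem 2.

\section{Proof of Theorem 3}
{\bf Upper Bounds.} Apply Theorem 1 with $\psi_k=90^\circ$ and $\alpha=90^\circ-\phi_0$. Condition (\ref{angles}) becomes $\eta<\phi_0-\beta$. If $\phi_c>\beta$, that is, if $K\sin\phi_c>1$, take $\phi_0=\phi_c$ and $\delta=\Delta/2=\delta_0$. This gives $O(N^\tau)$. For $\Delta=0$, letting $\eta\uparrow\phi-\beta$ gives the stated constant. If $\phi_c\le\beta$, take $\phi_0=\beta+\epsilon$, $\eta=\epsilon/2$, and $\delta=\delta_0+\epsilon$, where $\epsilon>0$ is arbitrarily small.

{\bf Lower Bounds.} Since $\rho_N^0\ge\rho_N$, Theorem 2 gives $\Omega(N^\tau)$. The remaining bounds follow from Claim 3.

\emph{Claim 3:} Let $\phi=\phi_1$, $0\le\eta<\phi$, and $\delta>0$ satisfy $\phi-\eta+\delta<\beta$. Let $0<s<1$, define $r$ and $\mu$ by (\ref{rmu}), and let $L\ge1$ satisfy $r^L\sin\eta\le1$. There is a constant $C$, independent of $L$, such that $\rho_N^0(K)\ge1+r^L$ for all $N\ge C\mu^L$.

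\emph{Proof:} Fix a non-absorbing model-free rule. We build an unbranched feeder in which all branches have angle $\phi$. The constants below depend neither on $L$ nor on the rule.

{\bf One Inverter.} Put $m_0=1-K\sin(\phi-\eta+\delta)>0$, and define the convex cone
\begin{align*}
{\cal C}=\{a+jb:\ a\ge|b|\tan\delta\},
\end{align*}
whose half-angle is $90^\circ-\delta$. Consider an inverter at a bus with $D=|D|d$ and $0<|D|\le r^L$. Give it $v=De^{-j\eta}\cos\eta$, so that $|v-D|=|D|\sin\eta\le1$, and any current $I\in F_k(v)$.

Since the rule is non-absorbing, $f=\hat I/d$ is zero or has $|\arg f|\le90^\circ+\phi-\eta$. Its distance from ${\cal C}$ is therefore at most $K\sin(\phi-\eta+\delta)=1-m_0$. Project $f$ on ${\cal C}$ and add $m_0$. This moves $f$ by at most $1$. So we can choose $|U|\le1$ such that
\begin{align}\label{one}
g/d\in{\cal C},\qquad\re(g/d)\ge m_0,\qquad|g|\le K+1.
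\end{align}

{\bf Feeder.} The feeder consists of the target's bus followed by buses $0,\dots,L$, with $D_0=r^L$ and $|D_l|=r^{L-l}$. Here the subscript of $D$ is the bus number. Give the target the voltage $v=r^L+1-\epsilon$, with $0<\epsilon<1$, any allowed current, and $U=0$. Join it to bus $0$ through $\hat y=K/\epsilon$. Then $|v-D|\le1$ at its bus.

Let $G$ be the sum of the net injections placed so far. At bus $l$, write $G=(a+jb)D_l/|D_l|$. For $l=0,\dots,L-1$, perform two steps.

\emph{Step 1:} Add inverters satisfying (\ref{one}) at bus $l$, one at a time, until $a>|b|\tan\sigma_2$. Each one raises $a-|b|\tan\sigma_2$ by at least $m_0(1-\tan\sigma_2\cot\delta)>0$. So the step ends, and at bus $0$ it uses $O(1)$ inverters.

\emph{Step 2:} Send $G$ to the next bus through a branch with $\hat y=1/z$, so that $D_{l+1}=D_l-zG$. As $z$ grows from zero, $|D_l-zG|$ decreases to
\begin{align*}
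|D_l|\,|b|/|G|<|D_l|\cos\sigma_2<|D_l|/r.
\end{align*}
Choose the first $z>0$ with $|D_{l+1}|=|D_l|/r$. The modulus is still strictly decreasing there, so the new $a$ is positive. Since $\im(G\overline{D_{l+1}})=\im(G\overline{D_l})$, the new $b$ is $r$ times the old one. Its magnitude is thus at most $r|G|\cos\sigma_2=|G|\cos\sigma_1$.

{\bf Count.} Let $(a_l,b_l)$ be the values on arrival at bus $l\ge1$. Step 2 shows that $a_l\ge|b_l|\tan\sigma_1$. Let $a'$ be the increase of $a$ at some moment of Step 1. By (\ref{one}), $|b|\le|b_l|+a'\cot\delta$ at that moment. As long as the step has not ended,
\begin{align*}
|b_l|\tan\sigma_1+a'\le(|b_l|+a'\cot\delta)\tan\sigma_2,
\end{align*}
that is,
\begin{align*}
a'\cot\delta\le|b_l|\,\frac{\tan\sigma_2-\tan\sigma_1}{\tan\delta-\tan\sigma_2}.
\end{align*}
Each inverter adds at least $m_0$ to $a'$, so the step uses $O(1+|b_l|)$ inverters. Before the last one is added,
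\begin{align*}
|b|\le|b_l|\,\frac{\tan\delta-\tan\sigma_1}{\tan\delta-\tan\sigma_2}=|b_l|\,\frac{\mu}{r},
\end{align*}
where we used $\sigma_1+\sigma_2=\delta$. Hence
\begin{align*}
|b_{l+1}|\le\mu|b_l|+r(K+1),
\end{align*}
and this also holds if no inverter is added. Since $|b_1|=O(1)$, we get $|b_l|=O(\mu^l)$. So $O(\mu^L)$ inverters have been placed on arrival at bus $L$, and $|G|=O(\mu^L)$.

{\bf Last Bus.} Ground bus $L$ through $\hat y=1$. Put all remaining inverters there, with $v_k=I_k=0$. Their net injections must sum to $\hat yD_L-G$, which is possible with $|U_k|\le1$ if $C$ is large enough. Since $|D_L|=1$, Lemma 2 applies. Letting $\epsilon\to0$ proves the claim. \qed

If $\beta>\phi_1$, take $\eta=0$ and any $0<\delta<\beta-\phi_1$. Claim 3 gives $\rho_N^0=\Omega(N^{\ln r/\ln\mu})$, and $\ln r/\ln\mu\to\tan^2(\delta/2)$ as $s\to0$. Letting $\delta\uparrow\beta-\phi_1$ completes Part 1, and also Part 2 for $K\sin\phi<1$.

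If $\Delta=0$ and $\phi\ge\beta$, take $\phi-\beta<\eta<\phi$ and $0<\delta<\beta-\phi+\eta$. For a large $L$, we can choose $s$ with $r^L=1/\sin\eta$. Claim 3 gives $\liminf_N\rho_N^0\ge1+1/\sin\eta$. Letting $\eta\downarrow\phi-\beta$ completes Part 2. \qed

It remains to justify the remark after Theorem 3. When $\eta=0$, the dispatcher has $W_k=0$ or $U_k=0$ at every inverter before bus $L$. At bus $L$, use $\hat y=|G|/\cos\phi$ instead of $1$, and share the current equally. The count remains $O(\mu^L)$. The dispatcher's active power there is $\frac32\re[e^{-j\phi}(\hat y-G\overline{D_L})]\ge0$. So the dispatcher absorbs power nowhere.

\section{Proof of Theorem 4}
Scale all voltages and currents of the rule by $K=1/\lambda$. Then $\lambda$ is achievable exactly when some model-free rule with headroom $K$ has operating points and keeps $\|V\|_\infty\le K$ whenever $V^\star(J)\le1$.

{\bf Necessity for $\Delta>0$.} By Claim 1, either $K>N/C$ or $K\ge c(N/K)^\tau$. In both cases, $K=\Omega(N^{\tau/(1+\tau)})$. Note that $\tau/(1+\tau)=\sin^2(\Delta/4)$.

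{\bf Sufficiency for $\Delta>0$.} Let $\phi_0=\phi_c$, $\alpha=90^\circ-\phi_c$, $\eta=\phi_c/2$, and $v_d=1/\sin\eta$. Use the rule $I_k=j\xi_kKV_k/|V_k|$, where $\xi_k=1$ for $|V_k|>v_d$ and $\xi_k\in[0,1]$ for $|V_k|=v_d$. For $|V_k|<v_d$, let $I_k=0$. This map has a closed graph and nonempty convex values in a fixed disk. By Kakutani's theorem, it satisfies R2 and has an operating point on every network.

Use (\ref{test}) with $q=1/\tau$ and $\|W\|_\infty\le1$. If $I_k\ne0$, then $|W_k|\le|V_k|\sin\eta$, and so $|\arg(V_k/D_k)|\le\eta$. The term of any inverter is therefore at most $(1-|I_k|\cos(\alpha+\eta))|D_k|^q$. If $|D_k|>1+v_d$, then $|I_k|=K$. Whenever $m=K\cos(\alpha+\eta)-1>0$, it follows that
\begin{align*}
m\sum_{k:|D_k|>1+v_d}|D_k|^q\le N(1+v_d)^q,
\end{align*}
and hence
\begin{align*}
\|V\|_\infty\le1+(1+v_d)\max\{1,(N/m)^\tau\}.
\end{align*}
The right side is at most $K$ for $K=C_2N^{\tau/(1+\tau)}$, provided that $C_2=C_2(\phi_1,\phi_2)$ is large enough.

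{\bf The Case $\Delta=0$.} The inequality $1+K/\sqrt{K^2-1}\le K$ holds exactly for $K\ge1/\lambda^\star$. By Theorems 2 and 5, $\lambda^\star$ is achievable. If $1<K_1<1/\lambda^\star$, then (\ref{const}) gives $\rho_N(K_1)>K_1$ for large $N$. A rule with headroom $K\le K_1$ is also a rule with headroom $K_1$, so no $\lambda\ge1/K_1$ is then achievable. \qed

\section{Proof of Theorem 5}
Rule (\ref{relay}) is equivalent to $-e^{-j\psi}V_k\in{\cal N}_k(I_k)$. This says that $I_k$ is the projection of $I_k-e^{-j\psi}V_k$ on its disk. Since $V$ is an affine function of $I$, Brouwer's theorem gives an operating point $(V^\circ,I^\circ)$.

For any two solutions of (\ref{net}), the differences $\tilde V$ and $\tilde I$ satisfy
\begin{align}\label{mono}
\re\sum_k\overline{\tilde I_k}\,e^{-j\psi}\tilde V_k
=\sum_{e=\{i,l\}}|y_e|\cos(\phi_e-\psi)\,|\tilde V_i-\tilde V_l|^2.
\end{align}
Denote the right side by $T(\tilde V)$. It is positive definite, because $|\phi_e-\psi|<90^\circ$ and every bus has a path to ground. For two operating points, the left side is nonpositive by monotonicity of the normal cones. Their voltages are therefore equal.

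By (\ref{mono}), the system (\ref{dyn}) is governed by a maximal monotone operator in the inner product with weights $1/\kappa_k$. Such a system has a unique solution on $[0,\infty)$ from every point of its domain, and this solution is Lipschitz continuous \cite[Thm.~3.1]{BH1973}. For almost every $t$, monotonicity of the normal cones and (\ref{mono}) give
\begin{align*}
\frac{d}{dt}\sum_k\frac{|I_k-I_k^\circ|^2}{2\kappa_k}\le-T(V-V^\circ).
\end{align*}
So $T(V-V^\circ)$ is integrable. It is also uniformly continuous, and hence it tends to zero. Thus $V(t)\to V^\circ$. \qed

\end{document}
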